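# Optimal Rates for Cayley SGD on Polynomial and Analytic Objectives via Orbit Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayley SGD with momentum (Li, Fuxin and Todorovic, 2020) trains orthonormal matrices and drives the squared Riemannian gradient to zero at rate $O(t^{-1/2})$. We strengthen both theorems behind this method.

(1) We give an iterative Cayley transform that converges for every step size and doubles its order of accuracy with each matrix product. It is optimal up to one product and a factor 4 in the error.

(2) We correct the momentum with one stochastic gradient taken at a random power of the current Cayley rotation. Under the original assumptions, only the high-frequency part of the gradient then contributes to the $t^{-1/2}$ term. The rate becomes $O(t^{-2/3})$ for every polynomial objective and $O((\log t/t)^{2/3})$ for every analytic one. All queries are feasible, no sample is reused, and sample gradients may be discontinuous.

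A lower bound with polynomial hard instances shows that these dimension-free rates are optimal, including the logarithm.

## 1 Introduction

Orthonormal weights are used to stabilize recurrent networks (Arjovsky et al., 2016) and to regularize convolutional ones (Bansal et al., 2018). Training them is a stochastic optimization problem on the Stiefel manifold.

Li et al. (2020) approach this problem through the Cayley transform and state two theorems. The first gives a fixed-point iteration for the transform, which needs a small step and gains one order of accuracy per matrix product. The second bounds the expected squared gradient norm of Cayley SGD after $t$ steps. That bound is printed as $o(t^{-1/2})$, but the proof gives $O(t^{-1/2})$. We show that the printed version fails even for a linear objective (Proposition 1).

Our first contribution concerns the parameter update. Even polynomials of a skew-symmetric matrix are symmetric, and odd ones are skew-symmetric. Two products can therefore be computed together and separated by a transposition. This yields an iteration whose order of accuracy doubles with each product (Theorem 1).

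Our second and main contribution concerns the momentum update. Projecting the momentum accounts for the change of tangent space, but not for the change of the gradient. Along the orbit of a rotation, the low-frequency part of this change is exactly a weighted sum of gradient values, and the weights are small. Sampling one term of the sum tracks the change with little noise. For every cutoff frequency $\omega\ge1$ we obtain

$$
\frac1t\sum_{k<t}\mathbb E\|\nabla_{\mathcal M}f(X_k)\|^2\le C\left[G\sqrt{\frac{L_\omega\Delta}{t}}+\Big(\frac{\omega G^2\Delta}{t}\Big)^{2/3}+\frac{G^2}{t}\right]
\tag{1}
$$

(Theorem 2). Here $C$ is absolute, $G^2$ bounds the second moment of the stochastic gradients, and $\Delta$ is the initial gap. The number $L_\omega$ is the Lipschitz constant of the part of the gradient above frequency $\omega$. It is at most a constant times the full Lipschitz constant, it decays exponentially in $\omega$ for analytic $f$, and it is zero for polynomials of degree at most $\omega-1$.

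Finally, we prove a matching lower bound (Theorem 3). The two bounds determine the dimension-free oracle complexity, up to absolute constants, for polynomials of any sufficiently large degree and for classes defined by arbitrary bounds on derivatives (Corollary 1).

## 2 Related Work

Earlier stochastic methods on the Stiefel manifold fall into two groups.

The first group uses one stochastic gradient per sample. It includes Cayley SGD, landing methods (Ablin et al., 2024; Zeng et al., 2026), and methods with a Newton–Schulz correction (Javaloy and Vergari, 2026; Su and Huang, 2026). These works reduce the cost of maintaining orthonormality, but their general stochastic guarantees do not go below $t^{-1/2}$ in our scale.

The second group reaches $t^{-2/3}$, up to logarithms, by variance reduction (Han and Gao, 2021; Yuan et al., 2026). It evaluates each sample at two points and needs sample gradients that are Lipschitz in mean square. We use neither property.

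In Euclidean space, smoothness of the objective alone can be exploited by querying extrapolated points (Arnold et al., 2019; Cutkosky and Mehta, 2020). The closest result is that of He et al. (2025). They find an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3-1/\nu})$ queries when the $\nu$th derivative is Lipschitz, using $\nu-1$ extrapolated points per step and constants that grow with $\nu$. The finite-order exponent is theirs. We use one extra feasible point and absolute constants, which gives the sharp complexity for polynomial and analytic objectives.

We borrow several tools:

- Writing a derivative of a band-limited function as a sum of its values goes back to Riesz (1914) and Boas (1937). The same idea underlies shift rules in quantum computing (Theis, 2023). Lemma 1 is a Jackson-type estimate.
- Correcting the momentum by an estimated gradient difference, and the potential function for analyzing it, follow Cutkosky and Orabona (2019). Arjevani et al. (2020) estimate this difference with a Hessian oracle.
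- Our lower bound uses the probabilistic chains of Arjevani et al. (2023), which build on Carmon et al. (2020). Their chains use gates that vanish on an interval, so they are not analytic. Ours is a polynomial, and it also excludes the extra critical points created by the constraint.
- Theorem 1 reorganizes the Chebyshev-scaled Newton iteration of Pan and Schreiber (1991), and its lower bound is a classical maximum-principle argument. For a general matrix, Newton's iteration reaches order $N$ with $2\log_2N$ products. The best count known to us is about $1.54\log_2N$ (Sao, 2026). Skew-symmetry gives $\log_2N+O(1)$.

## 3 Preliminary

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The symmetric and skew-symmetric parts of $R$ are $\operatorname{sym}R$ and $\operatorname{skew}R$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

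### 3.1 Low-Pass Filter

**Definition 1 (Kernel).** Fix a real even Schwartz function $K$ whose Fourier transform $\int K(s)e^{-i\lambda s}ds$ equals 1 for $|\lambda|\le1$ and vanishes for $|\lambda|\ge2$. Put $K_\omega(s)=\omega K(\omega s)$ and $\kappa=\int|K'|$.

### 3.2 Stiefel Manifold

Let $\mathcal M=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$. The projection onto the tangent space $T_X\mathcal M$ is $\pi_X(Z)=Z-X\operatorname{sym}(X^\top Z)$. We abbreviate the Riemannian gradient by
$$g(X)=\nabla_{\mathcal M}f(X)=\pi_X(\nabla f(X)).$$
As in Li et al. (2020), a tangent vector $Z$ is represented by
$$W(X,Z)=\hat W-\hat W^\top,\qquad \hat W=ZX^\top-\tfrac12XX^\top ZX^\top .$$
Splitting $Z$ into its components inside and orthogonal to the range of $X$ shows that $W(X,Z)X=Z$ and $\|W(X,Z)\|^2\le2\|Z\|^2$.

**Definition 2 (Smoothness along orbits).** An *orbit gradient* of $f$ is a function $\varphi(\tau)=g(e^{\tau U}X)$ on $\mathbb R$, where $X\in\mathcal M$, $U^\top=-U$ and $\|U\|\le1$. Taking suprema over all orbit gradients, define
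$$
L_\omega(f)=\sup_\varphi\operatorname{Lip}(\varphi-K_\omega*\varphi),\qquad H_i(f)=\sup_\varphi\operatorname{Lip}(\varphi^{(i-1)})\quad(i\ge1).
$$
We set $H_i(f)=\infty$ if the derivative does not exist.

**Lemma 1.** There is an absolute constant $C_0\ge1$ such that:

(a) $L_\omega(f)\le\omega\,(C_0/\omega)^iH_i(f)$ for all $i\ge1$ and $\omega>0$.

(b) If $f$ is $C^2$, then $L_\omega(f)\to0$ as $\omega\to\infty$.

(c) If $f$ is a polynomial of degree at most $D$ in the entries of $X$, then $K_{D+1}*\varphi=\varphi$ for every orbit gradient. Hence $L_{D+1}(f)=0$.

#### 3.2.1 Parameter Updates by a Doubling Cayley Transform

For skew-symmetric $A$, the Cayley transform is the rotation
$$
\operatorname{Cay}(A)=(I-A)^{-1}(I+A)=I+2(I+A)A(I-A^2)^{-1}.\tag{2}
$$
A step of size $\alpha$ sends $X$ to $\operatorname{Cay}(\alpha W/2)X$.

Newton's iteration for $A(I-A^2)^{-1}$ maintains a symmetric residual $E$ and a skew-symmetric approximation $F$. Each round needs $E^2$ and $EF$. These are the symmetric and skew-symmetric parts of the single product $E(E+F)$.

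#### 3.2.2 Momentum Updates by Orbit Sampling

Let $\mathcal G(X)$ be a stochastic gradient and $\mathcal G_{\mathcal M}(X)=\pi_X(\mathcal G(X))$. Consider a step from $X$ to $QX$, where $Q=e^{\gamma U}$ with $\gamma>0$, $U^\top=-U$ and $\|U\|\le1$. Draw a scalar $S$ from the fixed density $|K'|/\kappa$, and set
$$
J=\Big\lceil\frac{S}{2\omega\gamma}\Big\rceil,\qquad
\Gamma(X,Q,\gamma)=-2\kappa\omega\gamma\,\operatorname{sign}(K'(S))\,\mathcal G_{\mathcal M}(Q^JX).\tag{3}
$$
The query point $Q^JX$ lies on $\mathcal M$. It is computed by repeated squaring, using $Q^{-1}=Q^\top$, so $U$ is never needed. Lemma 2 below shows that $\Gamma$ estimates $g(QX)-g(X)$.

## 4 Algorithms

### 4.1 Doubling Cayley Transform

**Algorithm 1.** Input: a skew-symmetric $A$, a positive bound $\rho\ge\|A\|_2$, and $s\ge0$.

1. Set $\lambda=2/(2+\rho^2)$, $\ \mu_0=\rho^2/(2+\rho^2)$, $\ E_0=I-\lambda(I-A^2)$ and $F_0=\lambda A$.
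2. For $i=0,\dots,s-1$:
   - $R=E_i(E_i+F_i)$ and $\lambda_i=2/(2-\mu_i^2)$;
   - $E_{i+1}=I-\lambda_i(I-\operatorname{sym}R)$;
   - $F_{i+1}=\lambda_i(F_i+\operatorname{skew}R)$;
   - $\mu_{i+1}=\mu_i^2/(2-\mu_i^2)$.
3. Return $I+2(I+A)F_s$.

The algorithm uses $s+2$ matrix products.

### 4.2 Cayley SGD with Orbit Sampling

Let $\Pi_X$ be the projection onto the convex set $\{Z\in T_X\mathcal M:\|Z\|\le G\}$. It applies $\pi_X$ and then rescales if necessary. Let $c>0$ be a small absolute constant, fixed in Appendix C.

**Algorithm 2.** Input: $X_0\in\mathcal M$, $\ \epsilon\in(0,G]$, $\ \omega\ge1$ and $\bar L\ge L_\omega(f)$.

1. Set $a=\epsilon^2/G^2$ and $\alpha=ca/(\bar L+\omega\epsilon)$.
2. Average $\lceil1/a\rceil$ samples of $\mathcal G_{\mathcal M}(X_0)$ and apply $\Pi_{X_0}$ to obtain $M_0$.
3. For $k=0,1,\dots$:
   - $W_k=W(X_k,-M_k)$, $\ Q_k=\operatorname{Cay}(\alpha W_k/2)$ and $X_{k+1}=Q_kX_k$;
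   - $\gamma_k=\alpha\sqrt{2(\|M_k\|^2+\epsilon^2)}$;
   - $M_{k+1}=\Pi_{X_{k+1}}\big((1-a)M_k+a\,\mathcal G_{\mathcal M}(X_k)+\Gamma(X_k,Q_k,\gamma_k)\big)$.

The momentum coefficient is $\beta=1-a$. Each iteration makes two oracle calls, with independent samples. As in the convergence theorem of Li et al. (2020), the analysis takes the Cayley transform to be exact.

## 5 Convergence Analysis

We first analyze the iterative transform and then the optimizer. All proofs are in the appendices.

An *$m$-product scheme* starts from $I$ and $A$ and uses real linear combinations, transpositions, and at most $m$ matrix products. Its coefficients may depend on $\rho$ but not on $A$. Its error is the largest spectral-norm distance from its output to $\operatorname{Cay}(A)$ over skew-symmetric $A$ with $\|A\|_2\le\rho$.

**Theorem 1.** Let $n\ge2$, $\rho>0$ and $m\ge1$. Put $\theta=\operatorname{arsinh}(1/\rho)$ and $\delta_m=e^{-2^m\theta}/\cosh\theta$. Every $m$-product scheme has error at least $\delta_m$. Algorithm 1 with $m+1$ products has error at most $4\delta_m$.

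Since $\delta_m\le\rho(\rho/2)^{2^m}$, the error for $A=\alpha W/2$ is $O(\alpha^{2^m+1})$. The order of the fixed-point iteration of Li et al. grows only linearly with the number of products. Their restriction $\alpha\|W\|<2$ is also removed. Theorem 1 counts general $n\times n$ products, so it is not a bound on scalar operations, which symmetry or low rank can reduce further.

For the optimizer we make two assumptions. Both hold in the setting of Li et al., where the stochastic gradients are uniformly bounded.

**Assumption 1.** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y\in\mathcal M$.

**Assumption 2.** Conditionally on the past, an oracle call at $X\in\mathcal M$ satisfies $\mathbb E\,\mathcal G_{\mathcal M}(X)=g(X)$ and $\mathbb E\|\mathcal G_{\mathcal M}(X)\|^2\le G^2$.

We have $\|(\pi_X-\pi_Y)Z\|\le2\|Z\|_2\|X-Y\|$. Assumption 1 and Lemma 1(a) therefore give, for every $\omega$,
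$$
L_\omega(f)\le C_0H_1(f)\le C_0\big(L+2\max_{\mathcal M}\|\nabla f\|_2\big).\tag{4}
$$
Assumption 1 serves only to make $L_\omega(f)$ finite. The next two results hold for every $C^1$ function with this property.

**Lemma 2.** If $\omega\gamma\le1$, the estimator (3) satisfies
$$
\big\|\mathbb E\,\Gamma-(g(QX)-g(X))\big\|\le CL_\omega(f)\gamma,\qquad \mathbb E\|\Gamma\|^2\le4\kappa^2\omega^2\gamma^2G^2 .
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Delta\ge f(X_0)-\min_{\mathcal M}f$. For every $t\ge1$, Algorithm 2 satisfies
$$
\frac1t\sum_{k<t}\mathbb E\|\nabla_{\mathcal M}f(X_k)\|^2\le2\epsilon^2+\frac{G^2}{t}+\frac{2G^2\Delta(\bar L+\omega\epsilon)}{c\,\epsilon^2t}.\tag{5}
$$
In particular, take $\bar L=L_\omega(f)$, and let $\epsilon^2$ be the smaller of $G^2$ and the bracket in (1). Then (1) holds, and at most $3t$ oracle calls are made.

By (4), this recovers the rate $O(t^{-1/2})$ whenever the theorem of Li et al. applies. For every $C^2$ objective, Lemma 1(b) with $\omega=t^{1/8}$ gives a true $o(t^{-1/2})$. For a polynomial of degree $D$, Lemma 1(c) removes the first term of (1), and no Lipschitz constant enters the algorithm or the bound.

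The original algorithm, with its stated step size, does not have these properties.

**Proposition 1.** There are a linear objective on the circle, a dataset of four samples and a starting point with the following property. For every $\beta\in[0,1)$ and $A>0$, the Cayley SGD of Li et al. with $\alpha=A/\sqrt{t+1}$ has
$$\liminf_{t\to\infty}\ \sqrt t\,\min_{k\le t}\mathbb E\|\nabla_{\mathcal M}f(X_k)\|^2>0 .$$

The next theorem applies to all randomized algorithms that access $f$ through the oracle at points of $\mathcal M$ and output a point $\hat X\in\mathcal M$.

**Theorem 3.** There are absolute constants $D_0,C_1\ge1$ and $c_1>0$ such that the following holds. Let $D\ge D_0$ be an integer, $\epsilon\le c_1\min\{G,D\Delta\}$ and $\epsilon D\Delta\le G^2$. There are $n\ge p$ such that, for every algorithm making at most $c_1G^2\Delta D/\epsilon^3$ calls, some polynomial $f$ of degree at most $D$ and some oracle obeying Assumption 2 satisfy
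$$
\max_{\mathcal M}f-\min_{\mathcal M}f\le\Delta,\qquad H_i(f)\le\epsilon(C_1D)^i\ \text{ for all }i\ge1,\qquad \mathbb P\big(\|g(\hat X)\|\ge2\epsilon\big)\ge\tfrac12 .
$$

For a class of objectives, let $N(\epsilon)$ be the least number of calls that guarantees $\mathbb E\|g(\hat X)\|^2\le\epsilon^2$. The guarantee must hold in all dimensions, for all objectives in the class with initial gap at most $\Delta$, and for all oracles obeying Assumption 2.

**Corollary 1.** Consider either of the following classes:

- polynomials of degree at most $D$, with $\omega_*=D$;
- functions with $H_i(f)\le h_i$ for all $i$, where the $h_i\in(0,\infty]$ are arbitrary, with $\omega_*=\inf_i(h_i/\epsilon)^{1/i}$.

Suppose that $\omega_*\ge C$, $\ \epsilon\le\min\{G,\omega_*\Delta\}/C$ and $\epsilon\omega_*\Delta\le G^2$. Then, with absolute constants,
$$N(\epsilon)=\Theta\big(G^2\Delta\,\omega_*/\epsilon^3\big).$$

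## 6 Examples

**Smoothness classes.** The table evaluates Corollary 1 as $\epsilon\to0$, with $G=\Delta=1$. For the third and fourth rows, use $i/e\le(i!)^{1/i}\le i$. The infimum is then attained, up to a constant factor, at $i\approx\log(1/\epsilon)$.

| Class | Order of $N(\epsilon)$ | Squared-gradient rate |
|---|---|---|
| $H_1\le1$ | $\epsilon^{-4}$ | $t^{-1/2}$ |
| $H_\nu\le1$ | $\epsilon^{-3-1/\nu}$ | $t^{-2\nu/(3\nu+1)}$ |
| Gevrey: $H_i\le(i!)^s$ | $\epsilon^{-3}\log^s(1/\epsilon)$ | $(\log^st/t)^{2/3}$ |
| Analytic: $H_i\le i!$ | $\epsilon^{-3}\log(1/\epsilon)$ | $(\log t/t)^{2/3}$ |
| Degree $D\ge C$ | $D\epsilon^{-3}$ | $(D/t)^{2/3}$ |

By compactness, every real-analytic $f$ has $H_i(f)\le B^ii!$ for some $B$, so it attains the analytic rate. The polynomial upper bound holds in every degree. It covers PCA, Procrustes problems, joint diagonalization and kurtosis-based ICA.

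**ReLU networks with Gaussian input noise.** Let
$$f(X)=\mathbb E\,\ell_\zeta\big(X^\top(\zeta+\xi)\big).$$
Here the data satisfy $\|\zeta\|\le R$ with $R\ge1$, the noise $\xi\sim\mathcal N(0,I_n)$ is independent, and each $\ell_\zeta$ is 1-Lipschitz. For example, $\ell_\zeta$ may be the loss of a ReLU network placed after the orthonormal layer $X$. Sample gradients can be discontinuous, but they satisfy Assumption 2 with $G^2=R^2+n$.

On $\mathcal M$, the vector $X^\top\xi$ is standard Gaussian. Hence $f(X)=\mathbb E\,\bar\ell_\zeta(X^\top\zeta)$, where $\bar\ell_\zeta$ is the Gaussian convolution of $\ell_\zeta$. The convolution formula extends $\nabla\bar\ell_\zeta$ to an entire function with $\|\nabla\bar\ell_\zeta(v)\|\le e^{\|\operatorname{Im}v\|^2/2}$.

For $|\operatorname{Im}\tau|\le1/R$ we have $\|e^{\tau U}\|_2\le e$ and $\|\operatorname{Im}e^{\tau U}\|_2\le\sinh(1/R)$. So every orbit gradient extends holomorphically to this strip, with norm at most $CR$. Cauchy's estimate gives $H_i(f)\le CR^{i+1}i!$. Algorithm 2 therefore converges at rate $O((\log t/t)^{2/3})$.

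## 7 Conclusion

Sampling the orbit of the Cayley update improves the rate of Cayley SGD from $t^{-1/2}$ to $t^{-2/3}$ for polynomial objectives, and to $(\log t/t)^{2/3}$ for analytic ones. Both rates are optimal among dimension-free guarantees. The Cayley transform itself can be computed with one matrix product per doubling of the order.

Algorithm 2 needs $G$ and a bound on $L_\omega(f)$. Forming $Q^J$ costs an expected $O(\log t)$ products of $n\times n$ matrices per iteration. The lower bound uses dimensions that grow with $1/\epsilon$, and noise that is bounded in second moment rather than uniformly. We have not evaluated the algorithms experimentally.

## Appendix A. Preliminary

**Proof of Lemma 1.** (a) Let $Tu=u-K_{\omega/2}*u$. Since $\int K=1$,
$$\|Tu\|_\infty\le\frac2\omega\Big(\int|sK(s)|\,ds\Big)\|u'\|_\infty .$$
The operator $T$ commutes with differentiation. The Fourier supports give $K_\omega*K_{\omega/2}=K_{\omega/2}$, so $u-K_\omega*u$ is unchanged when $u$ is replaced by $Tu$. Making this replacement $i-1$ times, starting from $u=\varphi'$, gives
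$$
\|\varphi'-K_\omega*\varphi'\|_\infty\le\Big(1+\int|K|\Big)\|T^{i-1}\varphi'\|_\infty\le C_0(C_0/\omega)^{i-1}H_i(f),
$$
where $C_0=\max\{1+\int|K|,\ 2\int|sK|\}$. The highest derivative is understood almost everywhere.

(b) We have $\varphi'(\tau)=Dg(Y)[UY]$ with $Y=e^{\tau U}X$. By compactness, these functions are uniformly bounded and uniformly equicontinuous. Hence $K_\omega*\varphi'\to\varphi'$ uniformly in $\tau$, $X$ and $U$.

(c) The map $g$ is a polynomial of degree at most $D+1$. The entries of $e^{\tau U}$ are linear combinations of functions $e^{i\lambda\tau}$ with $|\lambda|\le1$. So $\varphi$ is a finite combination of such functions with $|\lambda|\le D+1$, and convolution with $K_{D+1}$ fixes each of them. ∎

**Proof of Lemma 2.** The second-moment bound is immediate from (3).

Put $h=\omega\gamma\le1$ and $\phi(u)=g(e^{u\gamma U}X)$. The event $J=j$ is the event $2h(j-1)<S\le2hj$. Therefore
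$$
\mathbb E\,\Gamma=\sum_{j\in\mathbb Z}w_j\phi(j),\qquad w_j=-2h\int_{2h(j-1)}^{2hj}K'=K_{2h}(j-1)-K_{2h}(j).
$$
The weights satisfy
$$
\sum_jw_j=0,\qquad\sum_j|j||w_j|\le2h\kappa\,\mathbb E|J|\le\kappa(\mathbb E|S|+2).\tag{6}
$$

Write $\phi=\psi+r$ with $\psi=K_h*\phi$. By Definition 2 and rescaling, $r$ is $L_\omega(f)\gamma$-Lipschitz.

For fixed $u$ and $s$, the Schwartz function $v\mapsto K_{2h}(u-v)K_h(v-s)$ has Fourier support in $[-6h,6h]\subset(-2\pi,2\pi)$. By Poisson summation, its sum over the integers equals its integral:
$$\sum_jK_{2h}(u-j)K_h(j-s)=(K_{2h}*K_h)(u-s)=K_h(u-s).$$
Integrating against the bounded function $\phi(s)$ gives $\sum_jK_{2h}(u-j)\psi(j)=\psi(u)$. Taking $u=1$ and $u=0$, and using that $K$ is even, we get
$$\sum_jw_j\psi(j)=\psi(1)-\psi(0).$$
The bias of $\Gamma$ is thus
$$\sum_jw_j\big(r(j)-r(0)\big)-\big(r(1)-r(0)\big).$$
By (6), its norm is at most $CL_\omega(f)\gamma$. ∎

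## Appendix B. Proof of Theorem 1

**Upper bound.** Let $B=I-A^2$, whose spectrum lies in $[1,1+\rho^2]$. We claim that $E_i$ is an even polynomial in $A$, that $F_i$ is an odd one, and that
$$F_i=AB^{-1}(I-E_i),\qquad\|E_i\|_2\le\mu_i .$$
This holds for $i=0$. If it holds for $i$, then $\operatorname{sym}R=E_i^2$ and $\operatorname{skew}R=E_iF_i$. Hence
$$I-E_{i+1}=\lambda_i(I+E_i)(I-E_i),\qquad F_{i+1}=\lambda_i(I+E_i)F_i .$$
This preserves the parities and the identity. The spectrum of $E_{i+1}$ lies in $[1-\lambda_i,\ 1-\lambda_i(1-\mu_i^2)]=[-\mu_{i+1},\mu_{i+1}]$, which proves the claim.

Since $1/\mu_0=\cosh2\theta$ and $1/\mu_{i+1}=2/\mu_i^2-1$, we have $\mu_s=1/\cosh(2^{s+1}\theta)$. By (2), the error matrix is $2A(I-A)^{-1}E_s$. Its norm is at most
$$\frac{2\rho\,\mu_s}{\sqrt{1+\rho^2}}\le\frac{4e^{-2^{s+1}\theta}}{\cosh\theta}.$$
Now take $s=m-1$.

**Lower bound.** Transposition sends $r(A)$ to $r(-A)$, and a product at most doubles the largest available degree. An $m$-product scheme therefore outputs $r(A)$ for a fixed polynomial $r$ of degree at most $N=2^m$. Every point of $[-i\rho,i\rho]$ is an eigenvalue of an admissible $A$. So the error $\delta$ of the scheme bounds $\big|\frac{1+x}{1-x}-r(x)\big|$ on this segment.

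Put $x(w)=\frac\rho2(w^{-1}-w)$ and $w_0=e^{-\theta}$. The map $x$ sends the unit circle to the segment, and $w_0$ is the only solution of $x(w)=1$ in the unit disc. Hence
$$
\Phi(w)=w^N\,\frac{w-w_0}{1-w_0w}\left(\frac{1+x(w)}{1-x(w)}-r(x(w))\right)
$$
is holomorphic on the closed disc, and $|\Phi|\le\delta$ on the circle. We have $(1-w_0^2)|x'(w_0)|=\rho\sinh2\theta=2\cosh\theta$. The maximum principle gives
$$\delta\ge|\Phi(w_0)|=\frac{w_0^N}{\cosh\theta}=\delta_m.\qquad∎$$

## Appendix C. Proof of Theorem 2

Write $g_k=g(X_k)$, $\ e_k=M_k-g_k$ and $m_k=\|M_k\|^2+\epsilon^2$. Let $\mathbb E_k$ condition on everything before iteration $k$. By Jensen's inequality, $\|g\|\le G$ on $\mathcal M$. For $c\le1/2$, the parameters satisfy
$$
\|\alpha W_k\|^2\le\gamma_k^2=2\alpha^2m_k,\qquad\gamma_k\le\omega\gamma_k\le2\omega\alpha G\le1,\qquad(\bar L+\omega G)\alpha\le2c.\tag{7}
$$

**The step lies on an orbit.** Replace each eigenvalue $i\lambda$ of $\alpha W_k$ by $2i\arctan(\lambda/2)$. This gives a real skew-symmetric matrix $\tilde W$ with
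$$Q_k=e^{\tilde W},\qquad\|\tilde W\|\le\gamma_k,\qquad\|\tilde W-\alpha W_k\|\le\gamma_k^3/12 .$$
Thus Lemma 2 applies with $U=\tilde W/\gamma_k$.

**Descent.** Every orbit gradient is $(\bar L+\kappa\omega G)$-Lipschitz, because $\|(K_\omega*\varphi)'\|_\infty\le\kappa\omega G$. Let $Y(s)=e^{s\tilde W}X_k$ for $s\in[0,1]$. Since $W_kX_k=-M_k$,
$$
\|Y'(s)\|\le\gamma_k,\qquad\|Y'(s)+\alpha M_k\|\le2\gamma_k^2,\qquad\|g(Y(s))-g_k\|\le(\bar L+\kappa\omega G)\gamma_k .
$$
Integrating $\langle g(Y(s)),Y'(s)\rangle$ gives
$$f(X_{k+1})-f(X_k)\le-\alpha\langle g_k,M_k\rangle+(\bar L+\kappa\omega G+2G)\gamma_k^2 .$$
By (7), the last term is at most $\alpha m_k/4$ when $c$ is small. Expanding the inner product, we obtain
$$
\frac2\alpha\big(f(X_{k+1})-f(X_k)\big)\le-\|g_k\|^2-\|M_k\|^2+\|e_k\|^2+\frac{m_k}2.\tag{8}
$$

**Momentum error.** The projection $\Pi_{X_{k+1}}$ is nonexpansive and fixes $g_{k+1}$. Let $\Gamma_k$ be the correction at step $k$, and let $b_k=\mathbb E_k\Gamma_k-(g_{k+1}-g_k)$. Then
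$$
\|e_{k+1}\|\le\big\|(1-a)e_k+b_k+a(\mathcal G_{\mathcal M}(X_k)-g_k)+(\Gamma_k-\mathbb E_k\Gamma_k)\big\|.
$$
The last two terms are conditionally centered and uncorrelated. By convexity, $\|(1-a)e_k+b_k\|^2\le(1-a)\|e_k\|^2+\|b_k\|^2/a$. Lemma 2 now gives
$$
\mathbb E_k\|e_{k+1}\|^2\le(1-a)\|e_k\|^2+a^2G^2+C\Big(\frac{\bar L^2}a+\omega^2G^2\Big)\alpha^2m_k .
$$
Both $\bar L^2\alpha^2/a$ and $\omega^2G^2\alpha^2$ are at most $c^2a$, and $a^2G^2=a\epsilon^2$. For small $c$, therefore,
$$
\frac1a\big(\mathbb E_k\|e_{k+1}\|^2-\|e_k\|^2\big)\le-\|e_k\|^2+\epsilon^2+\frac{m_k}2.\tag{9}
$$

**Summation.** Let $V_k=\frac2\alpha\big(f(X_k)-\min_{\mathcal M}f\big)+\frac1a\|e_k\|^2\ge0$. Adding (8) and (9) gives
$$\mathbb E_kV_{k+1}\le V_k-\|g_k\|^2+2\epsilon^2 .$$
The initial batch gives $\mathbb E\|e_0\|^2\le aG^2$, so $\mathbb EV_0\le2\Delta/\alpha+G^2$. Summing over $k<t$ proves (5).

If the bracket in (1) exceeds $G^2$, then (1) follows from $\|g\|\le G$. Otherwise the chosen $\epsilon$ satisfies
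$$\epsilon^4\ge G^2\bar L\Delta/t,\qquad\epsilon^3\ge\omega G^2\Delta/t,\qquad\epsilon^2\ge G^2/t,$$
so the right side of (5) is at most $(3+4/c)\epsilon^2$. In both cases $\lceil1/a\rceil\le t$, so at most $3t$ calls are made. ∎

## Appendix D. Proof of Proposition 1

Write $X=(\cos\vartheta,\sin\vartheta)^\top$, take $f(X)=-\cos\vartheta$, and start at $\vartheta_0=\pi/2$. Then $\|g(X)\|=|\sin\vartheta|$. The four sample losses are $f(X)+\langle v,X\rangle$, where $v$ ranges over the signed coordinate vectors.

The update of Li et al. projects the old momentum, multiplies it by $\beta$, subtracts $\mathcal G_{\mathcal M}(X_k)$ and takes a Cayley step. In the angle coordinate it reads
$$
m_{k+1}=\beta m_k\cos(\vartheta_k-\vartheta_{k-1})-\sin\vartheta_k+\xi_k,\qquad\vartheta_{k+1}=\vartheta_k+2\arctan(\alpha m_{k+1}/2),
$$
with $m_0=0$. Here $|\xi_k|\le1$, and $\xi_k$ has conditional mean 0 and variance $1/2$. In particular $|m_k|\le2/(1-\beta)$.

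In this proof, constants may depend on $\beta$. Put $\eta=\alpha/(1-\beta)$, $\ u_k=\vartheta_k+\beta\eta m_k$ and $x_k=\sin u_k$. Then
$$u_{k+1}=u_k+\eta(\xi_k-\sin\vartheta_k)+O(\eta^3),\qquad\sin\vartheta_k=x_k+O(\eta).$$
For small $\eta$, Taylor's formula and $2|x_k|\eta^2\le\eta x_k^2+\eta^3$ give
$$
\begin{aligned}
\mathbb E_kx_{k+1}^2&=x_k^2-2\eta x_k\cos u_k\sin\vartheta_k+\eta^2(1-2x_k^2)\big(\tfrac12+\sin^2\vartheta_k\big)+O(\eta^3)\\
&\ge(1-C\eta)x_k^2+\eta^2/4 .
\end{aligned}
$$
Since $x_0=1$, induction gives $\mathbb Ex_k^2\ge\eta/(4C)$ for all $k$. Hence $\mathbb E\sin^2\vartheta_k\ge\eta/(8C)-O(\eta^2)$, uniformly in $k$. As $\eta$ is of order $t^{-1/2}$, the claim follows. ∎

## Appendix E. Proof of Theorem 3

**The objective.** Put $b=252^2$, $\ D_0=8b$ and $\eta=56\epsilon$. Let $d$ be the largest odd integer not exceeding $D/3$, so that $d\ge D/4\ge2b$. Define
$$P(y)=\sin\big(d\arcsin(y/2)\big),\qquad\chi(s)=1-(1-s)^b .$$
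Because $d$ is odd, $P$ is a polynomial of degree $d$. It satisfies $P(0)=0$, and on $[-1,1]$,
$$
|P|\le1,\qquad\tfrac d2\sqrt{1-P^2}\le|P'|\le d,\qquad|P''|\le d^2.\tag{10}
$$

Let $p=\lfloor c_2D\Delta/\epsilon\rfloor$ for a small absolute constant $c_2$. Taking $c_1\le c_2$ ensures $p\ge1$. Split $\mathbb R^n$ into $p$ coordinate blocks of size $m$, where $m$ is chosen later. Independently for each $j$, let $v_j$ be a uniformly random coordinate vector of block $j$, and put $V=[v_1,\dots,v_p]$.

For $1\le j\le p$, define
$$
z_j=X^\top v_j,\qquad y_j=(z_j)_j,\qquad P_j=P(y_j),\qquad q_j=P_j^2+\chi(\|z_j\|^2).
$$
Also set $q_0=1$ and $P_{p+1}=0$. On $\mathcal M$ we have $\|z_j\|\le1$ and $0\le q_j\le2$. The objective is
$$f=\sum_{j=1}^pf_j,\qquad f_j=\frac\eta d\,(q_{j-1}+P_j^2)\,P_j .$$
Its degree is at most $3d\le D$, and $f_j$ involves only $v_{j-1}$ and $v_j$. We put $f_{p+1}=0$.

Differentiation gives $\nabla f=\eta V\big(\operatorname{diag}(A_j)+\operatorname{diag}(B_j)V^\top X\big)$, where
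$$
A_j=\frac{P'(y_j)}d\big(q_{j-1}+3P_j^2+2P_jP_{j+1}\big),\qquad B_j=\frac2d\,\chi'(\|z_j\|^2)\,P_{j+1}.
$$
On $\mathcal M$ we have $|A_j|\le7$ and $|B_j|\le1$. We also have $\|\nabla P_j\|\le d$ and $\|\nabla q_j\|\le3d$. Therefore
$$
\|\nabla f\|_2\le8\eta,\qquad\|\nabla f_j\|\le\eta\big(3|P_j|+q_{j-1}+3P_j^2\big)\le8\eta.\tag{11}
$$
Recall that $\epsilon D\Delta\le G^2$. For small $c_2$, on $\mathcal M$,
$$|f|\le3\eta p/d\le\Delta/2,\qquad\|\nabla f\|^2\le64\eta^2p\le G^2/2 .$$

**Smoothness.** Let a dot denote differentiation along an orbit $e^{\tau U}X$. Then $\sum_j\|\dot z_j\|^2\le\|\dot X\|^2\le1$. By (10),
$$|\dot A_j|+|\dot B_j|\le Cd\big(\|\dot z_{j-1}\|+\|\dot z_j\|+\|\dot z_{j+1}\|\big),$$
where terms with indices outside $1,\dots,p$ are omitted. So the derivative of $\nabla f$ along the orbit has Frobenius norm at most $C\eta d$. By (11), differentiating the projection $\pi_X$ adds at most $16\eta$. Thus $\|\varphi'\|_\infty\le C\epsilon D$.

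Lemma 1(c) gives $\varphi^{(i+1)}=K_{D+1}'*\varphi^{(i)}$, so $\|\varphi^{(i+1)}\|_\infty\le\kappa(D+1)\|\varphi^{(i)}\|_\infty$. Hence $H_i(f)\le\epsilon(C_1D)^i$ for all $i\ge1$.

**The gradient is large until the last link is reached.** We claim that
$$
X\in\mathcal M,\quad q_p<\tfrac14\quad\Longrightarrow\quad\|g(X)\|\ge2\epsilon.\tag{12}
$$
Let $j\le p$ be the largest index with $q_{j-1}\ge1/4$. It exists because $q_0=1$. Then $|P_j|<1/2$, $\ |P_{j+1}|<1/2$ and $\chi(\|z_j\|^2)<1/4$. Since $\chi(s)\ge1-e^{-bs}$, the last inequality gives $\|z_j\|\le b^{-1/2}=1/252$.

Next, $3P_j^2+2P_jP_{j+1}\ge-P_{j+1}^2/3\ge-1/12$. By (10),
$$|A_j|\ge\frac{\sqrt3}4\cdot\frac16>\frac1{14}.$$
Let $\mathbf e_j$ be the $j$th coordinate vector of $\mathbb R^p$. Then
$$
v_j^\top g(X)\mathbf e_j=\eta A_j+\eta B_jy_j-z_j^\top\operatorname{sym}(X^\top\nabla f)\,\mathbf e_j .
$$
By (11), its absolute value is at least $\eta(1/14-9\|z_j\|)\ge\eta/28=2\epsilon$. This proves (12).

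**The oracle.** Put $\lambda=256\eta^2/G^2$ and $t=\lfloor p/(8\lambda)\rfloor$. For small $c_1$ we have $\lambda\le1/8$, $\ t\ge1$ and $t\ge c_1G^2\Delta D/\epsilon^3$. Put $\lambda'=1/(8t)$.

For a threshold $\delta\in(0,1/d]$, let $\ell(X)$ be the largest $j$ with $\|z_j\|>\delta$, or 0 if there is none. Each call draws independent Bernoulli variables $\xi$ and $\xi'$ with means $\lambda$ and $\lambda'$. With $\ell=\ell(X)$, it returns
$$
\mathcal G(X)=\sum_{j\le\ell}\nabla f_j(X)+\frac\xi\lambda\nabla f_{\ell+1}(X)+\frac{\xi'}{\lambda'}\sum_{j\ge\ell+2}\nabla f_j(X).\tag{13}
$$
This estimator is unbiased.

For $j\ge\ell+2$, both $\|z_{j-1}\|$ and $\|z_j\|$ are at most $\delta$. By (11), the last sum in (13) then has norm at most $C\eta pd\delta$. Choose $\delta$, independently of $m$, so small that
$$(C\eta pd\delta)^2/\lambda'\le G^2/4,\qquad(d^2+b)\delta^2<1/4 .$$
The first condition gives
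$$\mathbb E\|\mathcal G(X)\|^2\le G^2/2+64\eta^2/\lambda+G^2/4=G^2,$$
so Assumption 2 holds. The second condition ensures that $\|z_p\|\le\delta$ implies $q_p<1/4$.

**Links are found one at a time.** We may assume that the algorithm makes exactly $t$ calls. We treat its output as query number $t+1$. Let $S_i=\xi_1+\dots+\xi_i$, with $S_0=0$.

Consider an auxiliary run with the same algorithm seed and the same Bernoulli variables, in which (13) is changed in two ways. The last sum is dropped. At call $i$, only indices $j\le S_{i-1}$ are considered when computing $\ell$.

Condition on the seed and the Bernoulli variables. By induction, the first $i$ answers of the auxiliary run depend only on the $v_j$ with $j\le S_i$. So its $i$th query $X^{(i)}$ is independent of $v_j$ for every $j>S_{i-1}$. For such $j$,
$$\mathbb E\|X^{(i)\top}v_j\|^2\le p/m .$$
Choose $m\ge4(t+1)p^2/\delta^2$. By Markov's inequality and a union bound, the following holds with probability at least $3/4$:
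$$\|X^{(i)\top}v_j\|\le\delta\quad\text{for all }i\le t+1\text{ and all }j>S_{i-1}.$$

In addition, all $\xi_i'$ vanish with probability at least $7/8$. By Markov's inequality, $S_t<p$ with probability at least $7/8$. So all three events hold with probability at least $1/2$.

On their intersection, the true run and the auxiliary run coincide, by induction on $i$. The output then satisfies $\|\hat X^\top v_p\|\le\delta$, and (12) gives $\|g(\hat X)\|\ge2\epsilon$. By averaging, some fixed $V$ achieves this with probability at least $1/2$. ∎

## Appendix F. Proof of Corollary 1

**Upper bound.** For polynomials, take $\omega=D+1$ and $\bar L=0$, as Lemma 1(c) allows. For the second class, choose $i$ with $(h_i/\epsilon)^{1/i}\le2\omega_*$ and take $\omega=2C_0\omega_*$. Lemma 1(a) then allows $\bar L=\omega\epsilon$.

Run Algorithm 2 with accuracy parameter $\epsilon/2$, and output a uniformly random iterate. By (5),
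$$C\big(G^2/\epsilon^2+G^2\Delta\omega_*/\epsilon^3\big)$$
calls suffice. The second term dominates because $\epsilon\le\omega_*\Delta$.

**Lower bound.** For polynomials, apply Theorem 3 directly. For the second class, apply it with $D=\lfloor\omega_*/C_1\rfloor$. The hard polynomial then satisfies $H_i(f)\le\epsilon\omega_*^i\le h_i$ for all $i$, so it belongs to the class. In both cases $\mathbb E\|g(\hat X)\|^2\ge2\epsilon^2>\epsilon^2$. ∎
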